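\documentclass[a4paper,11pt]{scrartcl}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\db}{\bar{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}

\title{Lower bounds for moment estimators of the multivariate GARCH(1,1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many autocovariances of the squares and cross products are needed to identify a $d$-dimensional GARCH(1,1) model. We consider stationary invertible models with finite fourth moments and nonsingular innovation covariance. When the noise law is unknown, the worst case requires exactly $d(d+1)/2+1$ lags, even among general BEKK models with invertible coefficients. Gaussian noise saves at most one lag. Hence, for every $d\geq2$, the two lags used by the closed-form estimator of \cite{SP} are insufficient without a rank condition. We then allow arbitrary moment conditions on consecutive observations. In the worst case, at least $d$ observations are needed with i.i.d.\ noise, and the required number is $d^2/2+O(d)$ with martingale difference noise. With Gaussian noise, in contrast, two always suffice.
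\end{abstract}

\section{Introduction}

Moment estimators of GARCH models are attractive because they require no numerical optimization. \cite{KL} gave one for the scalar GARCH(1,1), and \cite{SP} extended it to the unrestricted model in dimension $d$. Their formula uses the mean and the autocovariances $M_0,M_1,M_2$ of the $\db=d(d+1)/2$ squares and cross products. It therefore looks at three consecutive observations at a time, whatever the dimension. The formula inverts $M_1$, although the invertibility of $M_1$ is not among the stated assumptions. In this paper we ask whether a better formula could do without this condition, and how much more information it would need.

For estimators based on autocovariances we obtain an exact answer. Among stationary invertible models with finite fourth moments and nonsingular innovation covariance, the lags up to $\db+1$ always suffice. The lags up to $\db$ do not: we construct two different BEKK models, with invertible coefficients and nearly Gaussian noise, that agree on all of them. With exactly Gaussian noise and $d\geq2$, a continuum of such models agree up to lag $\db-1$. Already for $d=2$, these models share all the moments used by the closed-form estimator.

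One may hope to keep a short window by using moments of other functions of the data. We show that the answer depends on the noise. Under the assumptions of \cite{SP}, which allow any i.i.d.\ noise, two different models can have the same joint law for $d-1$ consecutive observations. Under martingale difference noise, the same happens for $d(d-1)/2-1$ observations, and this is optimal up to $O(d)$. Under Gaussian noise, the law of two consecutive observations always identifies the model. All our lower bounds concern the worst case. When $M_1$ is invertible, two lags are enough.

The sufficiency of $\db+1$ lags is a standard fact about VARMA models; see \cite{HD} and, for identification through Yule--Walker equations, \cite{Z}. It is also classical that a short sequence of matrices can have several linear realizations \citep{T}. This does not give a lower bound for GARCH models, where the conditional covariance must be positive definite and the innovation covariance depends on the parameters \citep{H}. \cite{DRS} characterize the identifiability of observation-driven models from the whole law of the process, and \cite{SS} give sufficient conditions for identifying a continuous-time multivariate GARCH from moments. The number of consecutive observations needed for identification has been studied for hidden Markov models, for instance by \cite{AMR}. To our knowledge, the lower bounds below and the result on Gaussian pairs are new.

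\section{Framework}\label{sec:framework}

We identify symmetric $d\times d$ matrices with vectors in $\mathbb{R}^{\db}$ through the map $\svec$, which is the usual half-vectorization with the off-diagonal entries multiplied by $\sqrt2$. Thus $\svec(X)^T\svec(Y)=\tr(XY)$. A $\db\times\db$ matrix $A$ then acts on symmetric matrices, and we write $A(X)$ for the image of $X$. We set $\iota=\svec(I_d)$, and $\norm{\cdot}$ denotes the spectral norm.

Let $(y_t)_{t\in\mathbb{Z}}$ be a process in $\mathbb{R}^d$ with natural filtration $(\F_t)$, such that $E[y_t\mid\F_{t-1}]=0$ and $E[y_ty_t^T\mid\F_{t-1}]=H_t$. With $x_t=\svec(y_ty_t^T)$ and $h_t=\svec(H_t)$, the GARCH(1,1) equation is
\begin{equation}\label{garch}
h_{t+1}=c+Ax_t+Bh_t .
\end{equation}
Put $\Phi=A+B$ and $\xi_t=x_t-h_t$. By a \emph{model} we mean such a process with the following properties:
\begin{enumerate}
\item $H_t\succ0$ almost surely.
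\item The spectral radii satisfy $\rho(\Phi)<1$ and $\rho(B)<1$.
\item $(y_t)$ is strictly stationary, ergodic and $\beta$-mixing.
\item $E\abs{y_t}^4<\infty$.
\item $\Sigma=E[\xi_t\xi_t^T]$ is nonsingular.
\end{enumerate}
These are the conditions imposed for consistency in \cite{SP}, together with $\rho(B)<1$ and $\Sigma\succ0$, which are used in their procedure. All our examples also have the finite eighth moments that they require for asymptotic normality.

We distinguish three classes. With no further condition we speak of \emph{martingale noise}; this is the semi-strong GARCH of \cite{DN}. The noise is \emph{i.i.d.}\ if the vectors $\epsilon_t=H_t^{-1/2}y_t$ are identically distributed and each is independent of $\F_{t-1}$. This is the setting of \cite{SP}, where the law of $\epsilon_t$ is unknown. The noise is \emph{Gaussian} if moreover $\epsilon_t\sim N(0,I_d)$.

Let $\C$ be the cone of maps of the form $X\mapsto\sum_jK_jXK_j^T$, with any finite number of terms. A \emph{BEKK model} \citep{EK} has i.i.d.\ noise, $A,B\in\C$, and a positive definite intercept.

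Write $h=E[x_t]$, $M_k=\Cov(x_{t+k},x_t)$ and $P=\Cov(h_t)$. Since $h_{t+1}=c+\Phi h_t+A\xi_t$ and $\xi_t$ is a martingale difference,
\begin{equation}\label{moments}
\begin{aligned}
P&=\Phi P\Phi^T+A\Sigma A^T, & M_0&=P+\Sigma,\\
M_1&=AM_0+BP=\Phi P+A\Sigma, \qquad& M_{k+1}&=\Phi M_k\quad(k\geq1).
\end{aligned}
\end{equation}
Iterating \eqref{garch} gives
\begin{equation}\label{archinf}
h_t-h=\sum_{k\geq0}B^kA\,(x_{t-1-k}-h).
\end{equation}
Two models are \emph{equivalent} if they have the same $h$ and the same matrices $B^kA$, $k\geq0$. Equivalent models have the same $A$. If $A$ is invertible, they have the same $(c,A,B)$.

For each class of noise we define two numbers. The \emph{lag number} is the least $K$ such that any two models with the same $h,M_0,\dots,M_K$ are equivalent. The \emph{window length} is the least $K$ such that any two models with the same law of $(y_1,\dots,y_K)$ are equivalent. Table~\ref{tab} summarizes what we prove about them.

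\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Noise & Lag number & Window length\\
\midrule
Martingale & $\db+1$ & between $\db-d$ and $\db+2$\\
I.i.d. & $\db+1$ & between $d$ and $\db+2$\\
Gaussian & $\db$ or $\db+1$ & $2$\\
\bottomrule
\end{tabular}
\caption{Information needed in the worst case, for $d\geq2$.}\label{tab}
\end{table}

These numbers limit what estimators can do. Consider an estimator that is a function of finitely many sample averages, and is continuous at their population values. If two models give the same population values, the ergodic theorem shows that the estimator has the same limit under both. It is then inconsistent for one of them whenever their parameters differ.

\section{Identification from autocovariances}

\subsection{A sufficient number of lags}

We first recall the standard upper bound.

\begin{theorem}\label{thm:upper}
Two models with the same $h,M_0,\dots,M_{\db+1}$ are equivalent. In particular, the window length is at most $\db+2$.
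\end{theorem}
\begin{proof}
Primes refer to the second model. By \eqref{moments} and the Cayley--Hamilton theorem, the space $\mathcal{V}=\sum_{k=1}^{\db}\im M_k$ is $\Phi$-invariant. We have $\Phi M_k=\Phi'M_k$ for $1\leq k\leq\db$, so $\Phi=\Phi'$ on $\mathcal{V}$. By induction, $M_k=M_k'$ for all $k$.

The right side of \eqref{archinf} is the best linear predictor of $x_t-h$ from its past, and this property depends only on the autocovariances. Hence, with $D_k=B^kA-(B')^kA'$, we have $\sum_kD_k(x_{t-1-k}-h)=0$ in the first model. If $k$ were the first index with $D_k\neq0$, taking the covariance with $\xi_{t-1-k}$ would give $D_k\Sigma=0$, a contradiction.
\end{proof}

\begin{remark}
If $A$ is invertible, then $\mathcal{V}=\mathbb{R}^{\db}$. Indeed, if $\ell\perp\mathcal{V}$, then $\ell^T(h_t-h)$ is orthogonal to the past of $x_t$ and lies in its closed span. So $\ell^TP\ell=0$, while $P\succeq A\Sigma A^T\succ0$. Thus $\Phi$ is the unique solution of
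\[
\Phi\,[M_1\ \cdots\ M_{\db}]=[M_2\ \cdots\ M_{\db+1}].
\]
A least-squares system of this kind is proposed in \cite{SP} as a small-sample device. The next theorem shows that it cannot be shortened.
\end{remark}

\subsection{Sharpness of the bound}

The examples rest on Lemma~\ref{lem:real} in Section~\ref{sec:lemmas}. For each pair $(\Phi,v)$ in a nonempty open set of \emph{admissible} pairs, and each small $s>0$, it provides BEKK models with $A+B=\Phi$ and with $M_1=2s\,\iota v^T$ of rank one. For admissible pairs, the vectors $\iota,\Phi\iota,\dots,\Phi^{\db-1}\iota$ form a basis. Each further lag therefore reveals the action of $\Phi$ on only one more direction.

\begin{theorem}\label{thm:sharp}
For every $d\geq1$ there are two inequivalent BEKK models, with finite eighth moments and invertible $A$ and $B$, that have the same $h,M_0,M_1,\dots,M_{\db}$. Their two noise densities can be taken with ratio to the standard Gaussian density uniformly as close to one as desired.
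\end{theorem}
\begin{proof}
Fix an admissible pair $(\Phi,v)$, and let $w\neq0$ be orthogonal to $\Phi^k\iota$ for $0\leq k\leq\db-2$. For a small vector $\delta\neq0$, put $\Phi'=\Phi+\delta w^T$. The pair $(\Phi',v)$ is admissible, and $(\Phi')^k\iota=\Phi^k\iota$ for $k\leq\db-1$.

Apply Lemma~\ref{lem:real}(b) to both pairs, with the same small $s$. Both models have $h=\iota$, $M_0=2I$ and
\[
M_k=2s\,\Phi^{k-1}\iota v^T,\qquad 1\leq k\leq\db .
\]
They are inequivalent because $A$ is invertible and $\Phi\neq\Phi'$.
\end{proof}

\subsection{Gaussian noise}

In the previous proof the fourth moments of the noise are adjusted so that the two matrices $M_0$ agree. When the noise law is fixed, $M_0$ carries additional information on the parameters. For Gaussian noise this information is worth at most one lag.

\begin{theorem}\label{thm:gausslags}
For every $d\geq2$ there is a continuum of pairwise inequivalent Gaussian BEKK models, with finite eighth moments and invertible $A$ and $B$, that have the same $h,M_0,M_1,\dots,M_{\db-1}$.
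\end{theorem}
\begin{proof}
Start from the Gaussian model of Lemma~\ref{lem:real}(a). Lemma~\ref{lem:rot} associates to each orthogonal $\db\times\db$ matrix $O$ near $I$ a Gaussian BEKK model with the same $h,M_0,M_1$ and with
\[
\Phi_O-\Phi=BQ^{1/2}(O-I)Q^{1/2}P^{-1},
\]
where $B$, $P$ and $Q$ are invertible.

The vectors $Q^{1/2}P^{-1}\Phi^k\iota$, $0\leq k\leq\db-3$, span a subspace of codimension two. Let $O$ range over the small rotations that fix this subspace pointwise. Then $\Phi_O^k\iota=\Phi^k\iota$ for $k\leq\db-2$, so $M_k=2s\,\Phi_O^{k-1}\iota v^T$ does not depend on $O$ for $1\leq k\leq\db-1$. Distinct rotations give distinct matrices $\Phi_O$, and hence inequivalent models.
\end{proof}

Since $\db-1\geq2$ for $d\geq2$, these models all have the same $(h,M_0,M_1,M_2)$. The consistency theorem of \cite{SP} thus needs an additional hypothesis, such as the invertibility of $M_1$. Replacing their formula by another continuous function of the same moments cannot remove this need.

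\section{Identification from consecutive observations}

We now allow the whole joint law of a window. The lower bounds of this section apply to any set of moment conditions on such a window, and also to composite likelihoods.

\subsection{Independent noise}

The idea is to announce the length of a Gaussian vector, and then reveal its coordinates one day at a time. The coordinates are independent, but each has a random variance given the announcement. The independence property used in the proof is the beta--gamma property associated with \cite{L}.

\begin{theorem}\label{thm:iid}
For every $d\geq2$ there are two models with i.i.d.\ noise and finite moments of all orders such that $(y_1,\dots,y_{d-1})$ has the same law in both, while $A\neq A'$. The last conditional variance has an exponential distribution in the first model and is constant in the second.
\end{theorem}
\begin{proof}
Put $L=d-1$ and number the coordinates $0,\dots,L$. Let $Z_{s,i}$, for $s\in\mathbb{Z}$ and $1\leq i\leq d$, be independent standard normal variables, and let $\tau_s$ be independent random signs. Set $R_{s,j}=\sum_{i=j}^dZ_{s,i}^2$ and $\nu_j=d-j+1$. Define
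\begin{gather*}
y_{t,0}=\tau_t\sqrt{R_{t,1}/d},\qquad y_{t,j}=Z_{t-j,j}\quad(1\leq j\leq L),\\
H_t=\diag\bigl(1,\ R_{t-1,1}/\nu_1,\ \dots,\ R_{t-L,L}/\nu_L\bigr)\succ0 .
\end{gather*}
Since $R_{s,j+1}=R_{s,j}-Z_{s,j}^2$, we have
\begin{equation}\label{stick}
(H_{t+1})_{11}=y_{t,0}^2,\qquad
(H_{t+1})_{j+1,j+1}=\frac{\nu_j(H_t)_{jj}-y_{t,j}^2}{\nu_{j+1}}\quad(1\leq j<L).
\end{equation}
This is a recursion of the form \eqref{garch}, in which $B$ and $\Phi$ are nilpotent.

The entries of $\epsilon_t=H_t^{-1/2}y_t$ are $y_{t,0}$ and $\sqrt{\nu_j}\,Z_{t-j,j}/\sqrt{R_{t-j,j}}$. The direction of $(Z_{s,j},\dots,Z_{s,d})$ is independent of $(Z_{s,1},\dots,Z_{s,j-1},R_{s,j})$. It follows by induction that
\[
R_{s,1},\quad Z_{s,1}/\sqrt{R_{s,1}},\quad\dots,\quad Z_{s,L}/\sqrt{R_{s,L}}
\]
are independent. Hence all the variables $\epsilon_{t,j}$ are independent. Each is symmetric, has variance one, and has a density that does not depend on $t$.

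By \eqref{stick}, $H_t$ is a function of $\epsilon_{t-L},\dots,\epsilon_{t-1}$. So the noise is i.i.d.\ in the sense of Section~\ref{sec:framework}, and the process is stationary and $L$-dependent. Its conditional law has a density, so no nonzero quadratic form in $y_t$ is predictable, and $\Sigma\succ0$. Assumptions 1--5 therefore hold.

For the second model, replace $y_{t,L}$ by a new independent standard normal variable, and replace $(H_t)_{LL}$ by $1$. The other equations in \eqref{stick} do not involve the last coordinate. So this is again a model with i.i.d.\ noise, and $A'\neq A$. In the first model, $(H_t)_{LL}=R_{t-L,L}/2$ is exponential.

In the first model, the only observation other than $y_{t,L}$ that involves $Z_{t-L,L}$ is $y_{t-L,0}$. A window of $L$ consecutive dates cannot contain both $t-L$ and $t$. Within such a window, the variables $y_{t,L}$ are therefore independent standard normals, independent of all other coordinates. The same is true in the second model, and the other coordinates of the two models coincide.
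\end{proof}

In particular, for $d\geq4$ no moment conditions on three consecutive observations identify all the models allowed in \cite{SP}.

\begin{remark}\label{rem:known}
Knowing the noise law does not give a bound independent of $d$. For $d\geq4$, take two independent copies of the first model in dimension $m=\lfloor d/2\rfloor$, and add an independent Gaussian white noise coordinate if $d$ is odd. Exchanging the last coordinates of the two copies changes $A$. It changes neither the noise law nor the law of $m-1$ consecutive observations.
\end{remark}

\subsection{Martingale noise}

The consistency argument for the closed-form estimator uses only the fact that $\xi_t$ is a martingale difference. In this generality, the window of Theorem~\ref{thm:upper} is optimal to leading order. We announce the outcome of a bounded martingale, and then reveal its increments through the off-diagonal entries of $y_ty_t^T$. The transition probabilities are those of a Doob transform, and the step sizes, of Wright--Fisher type, make the conditional drift linear.

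\begin{theorem}\label{thm:mds}
For every $d\geq3$, put $L=\binom d2-1$. There are two models with martingale noise and bounded observations such that $(y_1,\dots,y_L)$ has the same law in both, while $A\neq A'$.
\end{theorem}
\begin{proof}
List the two-element subsets of $\{1,\dots,d\}$ as $p_0,\dots,p_L$. For a symmetric matrix $X$, write $X[j]$ for its entry in position $p_j$. Let $J_t$ be i.i.d.\ and uniform on $\{0,\dots,L,*\}$, and let $\zeta_t,\tau_t$ be independent random signs. Put $\pi=1/(L+2)$ and $\eta=1/(2L)$. Every further random choice below uses new independent randomness attached to its date.

\emph{The construction.} For each $s$ we define variables $u_{s,0},\dots,u_{s,L}$, where $u_{s,j}$ is drawn at date $s+j$. Let $u_{s,0}=\zeta_s\mathbf{1}\{J_s=0\}$ and $m_{s,j}=\sum_{1\leq i<j}u_{s,i}$. Step $j\geq1$ is \emph{active} if $J_s=0$ and $J_{s+j}=j$. At an inactive step, $u_{s,j}=0$. At an active step, writing $m=m_{s,j}$, the variable $u_{s,j}$ takes each of the two values
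\begin{equation}\label{doob}
u=\pm\eta\sqrt{1-m^2}\qquad\text{with probability}\qquad\frac{1+\zeta_s(m+u)}{2(1+\zeta_sm)}.
\end{equation}
These are probabilities, since all the partial sums have modulus at most $L\eta=1/2$.

If $J_t=*$, put $y_t=0$. If $J_t=j$, choose a uniformly random ordering $(a,b)$ of $p_j$, and put
\[
y_t=\sqrt2\,\tau_t\,(e_a\cos\theta+e_b\sin\theta),\qquad\theta=\tfrac12\arcsin u_{t-j,j},
\]
where $e_1,\dots,e_d$ is the standard basis. In all cases, $(y_ty_t^T)[j]=u_{t-j,j}$ for every $j$. The process is bounded, stationary and $L$-dependent.

\emph{The GARCH equation.} Condition on all the randomness before date $t$. The mean of $y_t$ is zero because of $\tau_t$. Because of the random ordering, each diagonal entry of $y_ty_t^T$ has mean $(d-1)\pi$. The mean of $u_{t,0}$ is zero. For $j\geq1$ and $s=t-j$, formula \eqref{doob} shows that the mean of $u_{s,j}$ is
\[
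\pi\,\mathbf{1}\{J_s=0\}\,\frac{\zeta_s\eta^2(1-m_{s,j}^2)}{1+\zeta_sm_{s,j}}
=\pi\eta^2\,(u_{s,0}-m_{s,j}).
\]
These quantities are functions of past observations, so they are the entries of $H_t$. With $\gamma=\pi\eta^2$, the diagonal of $H_t$ is constant, $H_t[0]=0$, and
\begin{equation}\label{chain}
H_{t+1}[1]=\gamma\,(y_ty_t^T)[0],\qquad
H_{t+1}[j+1]=H_t[j]-\gamma\,(y_ty_t^T)[j]\quad(1\leq j<L).
\end{equation}
Again $B$ and $\Phi$ are nilpotent. The off-diagonal entries have modulus at most $3\gamma/2<\pi$, so $H_t\succ0$ by diagonal dominance.

Suppose that a quadratic form in $y_t$ is predictable. Since $y_t=0$ with conditional probability $\pi$, the form vanishes almost surely. Each vector $\sqrt2\,e_a$ occurs with positive probability, so the diagonal coefficients of the form are zero. For each $j$, a vector supported on $p_j$ with two nonzero entries occurs with positive probability, so the other coefficients are zero too. Thus $\Sigma\succ0$, and Assumptions 1--5 hold.

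\emph{The second model.} Replace $u_{s,L}$ by $-u_{s,L}$ in the definition of the observations. This reverses the sign of the right side in the last equation of \eqref{chain}, and changes no other equation. We obtain a model with $A'\neq A$.

Condition on the whole sequence $(J_t)$. The families $(u_{s,j})_j$ are then independent for different $s$. If family $s$ has $k$ active steps, the probabilities in \eqref{doob} telescope. Given $\zeta_s$, each sequence of $k$ signs has probability $2^{-k}(1+\zeta_sm_{s,L+1})$, and the average of this over $\zeta_s$ is $2^{-k}$. Hence the law of $(u_{s,1},\dots,u_{s,L})$ is unchanged when its last entry changes sign.

A window of $L$ dates that contains $s+L$ does not contain $s$, so it depends on family $s$ only through this vector. The window therefore has the same law in both models.
\end{proof}

\subsection{Gaussian noise}

For Gaussian noise, Theorem~\ref{thm:gausslags} shows that the number of autocovariances needed is quadratic in $d$. The window needed is nevertheless as short as possible.

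\begin{theorem}\label{thm:pairs}
Two Gaussian models with the same law of $(y_1,y_2)$ are equivalent. For $d\geq2$, the law of $y_1$ alone does not suffice.
\end{theorem}
\begin{proof}
The law of the pair determines $h,M_0,M_1$. By Lemma~\ref{lem:givenA}, it is enough to show that it determines $A$.

Put $h_*=\svec(H_*)=(I-B)^{-1}c$. For every $K\geq1$,
\begin{equation}\label{iterate}
h_t-h_*=\sum_{k<K}B^kAx_{t-1-k}+B^K(h_{t-K}-h_*).
\end{equation}
Given $\F_{t-K-1}$, the law of $(y_{t-K},\dots,y_{t-1})$ is equivalent to Lebesgue measure. We draw two conclusions.

First, since $H_t\succ0$ almost surely, continuity shows that \eqref{iterate} gives $H_t\succeq0$ for all values of these $K$ vectors. Sending $y_{t-K}$ to infinity along a ray shows that $B^{K-1}A$ maps positive semidefinite matrices to positive semidefinite matrices. Letting $K\to\infty$ in \eqref{iterate} and applying $B$, we get $B(H_t-H_*)\succeq0$ almost surely.

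Second, $H_*$ lies in the support of $H_t$. Indeed, for large $K$ the last term of \eqref{iterate} is small with positive probability, and the $K$ vectors are then all small with positive conditional probability.

Every nondegenerate Gaussian density is positive. So, for almost every $y$, the conditional law of $H_t$ given $y_t=y$ has the same null sets as its marginal law. Now
\[
H_{t+1}=H_*+A(y_ty_t^T)+B(H_t-H_*).
\]
By the two conclusions above, the essential infimum of $z^TH_{t+1}z$ given $y_t=y$ is $z^T(H_*+A(yy^T))z$, for every $z\in\mathbb{R}^d$. Moreover,
\[
E[e^{irz^Ty_{t+1}}\mid y_t=y]=E[e^{-r^2z^TH_{t+1}z/2}\mid y_t=y].
\]
The exponential decay rate of a Laplace transform is the essential infimum, so
\[
\lim_{r\to\infty}-\frac{2}{r^2}\log E[e^{irz^Ty_{t+1}}\mid y_t=y]=z^T\bigl(H_*+A(yy^T)\bigr)z .
\]
The left side is determined by the law of the pair for almost every $y$. The right side is a polynomial in $y$ and $z$, whose coefficients determine $A$.

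For the last assertion, consider $H_{t+1}=(1-a)I_d+a\,Uy_ty_t^TU^T$, with $U$ orthogonal and $a>0$ small. By Lemma~\ref{lem:stat}, this defines a Gaussian model with finite eighth moments, and $(y_t)$ is a Markov chain with a unique stationary law. For $U=I_d$, uniqueness implies that this law is invariant under orthogonal transformations. It is therefore stationary for every $U$. When $d\geq2$, any $U\neq\pm I_d$ gives a different matrix $A$.
\end{proof}

\section{Realization and matrix equations}\label{sec:lemmas}

This section states the auxiliary results used above. They are proved in Appendix~\ref{app}. The first describes the BEKK cone, by means of the matrix representation of \cite{C}.

\begin{lemma}\label{lem:cone}
If $V\succ0$, the map $X\mapsto\tr(VX)I_d$ is interior to $\C$. Every $T\in\C$ satisfies $\norm{T(X)}\leq\norm{T(I_d)}\norm{X}$ for symmetric $X$.
\end{lemma}

For existence and mixing we use Theorem 2.4 of \cite{BFS}. Suppose that the intercept is positive definite, that $A,B\in\C$, and that $\rho(A+B)<1$. Suppose also that the noise is i.i.d., with mean zero, identity covariance and a density, and that the origin is interior to its support. The theorem states that there is then a unique strictly stationary solution, and that it is geometrically $\beta$-mixing.

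\begin{lemma}\label{lem:stat}
Suppose that $A,B\in\C$, $\Phi(I_d)\prec I_d/2$ and $c=\iota-\Phi\iota$. Let the noise be i.i.d., with mean zero, identity covariance and a positive density, and assume that
\[
\norm{A(I_d)}\,(E\abs{\epsilon_t}^8)^{1/4}<1/4 .
\]
Then the unique stationary solution is a BEKK model with $h=\iota$, $(E\norm{H_t}^4)^{1/4}\leq4$, and finite eighth moments.
\end{lemma}

We call a pair $(\Phi,v)$ \emph{admissible} if the following conditions hold:
\begin{enumerate}
\item $\Phi$ is interior to $\C$, and $\Phi(I_d)\prec I_d/2$.
\item $\Phi$ is invertible, and $\iota,\Phi\iota,\dots,\Phi^{\db-1}\iota$ form a basis.
\item $v=\svec(V)$ with $V\succ0$, and $v^TW^{-1}\Phi^{-1}\iota\neq0$, where $W=\sum_{k\geq0}\Phi^k\iota\iota^T(\Phi^k)^T$.
\end{enumerate}
By Lemma~\ref{lem:cone}, the first condition defines a nonempty open set, on which $\rho(\Phi)<1/2$. The second excludes the zeros of a nonzero polynomial, and implies $W\succ0$. The third excludes a hyperplane from an open set of vectors $v$. So the admissible pairs form a nonempty open set.

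\begin{lemma}\label{lem:real}
Let $(\Phi,v)$ be admissible. For every sufficiently small $s>0$ there are BEKK models satisfying the hypotheses of Lemma~\ref{lem:stat}, with $A$ and $B$ invertible and interior to $\C$, such that
\[
A+B=\Phi,\qquad h=\iota,\qquad M_1=2s\,\iota v^T .
\]
In addition, one may require either of the following:
\begin{enumerate}
\item[(a)] The noise is Gaussian.
\item[(b)] $M_0=2I$, and the ratio of the noise density to the standard Gaussian density tends uniformly to one as $s\to0$.
\end{enumerate}
In both cases $A\to0$ as $s\to0$.
\end{lemma}

The next lemma changes the dynamics without changing $P$. For Gaussian noise this also keeps $M_0$ fixed.

\begin{lemma}\label{lem:rot}
Take the model of Lemma~\ref{lem:real}(a), with $s$ sufficiently small. Then $P$ and $Q=P-PM_0^{-1}P$ are positive definite. For an orthogonal matrix $O$, define
\[
B_O=BQ^{1/2}OQ^{-1/2},\qquad A_O=(M_1-B_OP)M_0^{-1},\qquad\Phi_O=A_O+B_O .
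\]
For $O$ near $I$, these coefficients and the intercept $\iota-\Phi_O\iota$ define a Gaussian BEKK model with finite eighth moments, invertible $A_O$ and $B_O$, and unchanged $h,M_0,M_1$. Moreover,
\[
\Phi_O-\Phi=BQ^{1/2}(O-I)Q^{1/2}P^{-1}.
\]
\end{lemma}

Finally, once $A$ is known, one lag is enough, for any noise and without a rank condition.

\begin{lemma}\label{lem:givenA}
Two models with the same $h,M_0,M_1$ and the same $A$ are equivalent.
\end{lemma}

\begin{remark}
Put $G_1=M_1-AM_0$ and $G_0=AM_0A^T+AG_1^T+G_1A^T$. By \eqref{moments},
\begin{equation}\label{Gs}
G_1=BP,\qquad G_0=P-BPB^T .
\end{equation}
Eliminating $P$ gives $G_1(B^T)^2+G_0B^T-G_1^T=0$. This has the form of the palindromic equation of \cite{SP}, with one sign reversed. For $P\succ0$, \eqref{Gs} also gives $P=G_0+G_1P^{-1}G_1^T$, an equation studied by \cite{FL} when $G_0\succ0$. Here $G_0$ need not be definite, and uniqueness comes from $\rho(B)<1$.
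\end{remark}

\section{Remaining issues}

\subsection{Scope of the examples}
Our examples are exceptional parameter values, and in Theorems~\ref{thm:sharp} and~\ref{thm:gausslags} the matrix $M_1$ has rank one. They do not contradict the consistency of the closed-form estimator under suitable rank conditions. They show that such conditions do not follow from the BEKK form, Gaussian noise and the invertibility of $A$ and $B$, even taken together.

The examples of Theorems~\ref{thm:iid} and~\ref{thm:mds} are not BEKK models. Their coefficient matrices are singular, and $H_t$ stays positive definite because the noise coordinates entering with a negative coefficient are bounded. We do not know whether long windows can be necessary for BEKK models with non-Gaussian noise.

\subsection{Gaps}
We do not decide whether the Gaussian lag number is $\db$ or $\db+1$ for $d\geq2$. For i.i.d.\ noise, we leave open where the window length lies between $d$ and $\db+2$. Finally, Theorem~\ref{thm:pairs} concerns identification only. Its proof uses the tail of a characteristic function and gives no rate of estimation.

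\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:cone}}
To a symmetric $d^2\times d^2$ matrix $Z$ associate the map
\[
T_Z(X)_{ij}=\sum_{a,b}Z_{(i,a),(j,b)}X_{ab}.
\]
Every linear map on symmetric matrices has this form, as one sees by writing its coefficients symmetrically in $(i,j)$ and in $(a,b)$. So $Z\mapsto T_Z$ is a linear surjection, and hence an open map. If $Z\succeq0$, decomposing $Z$ into terms of rank one shows that $T_Z\in\C$. The map in the statement is $T_Z$ for $Z=I_d\otimes V\succ0$, so it is interior to $\C$.

For the second assertion, apply $T$ to $-\norm{X}I_d\preceq X\preceq\norm{X}I_d$. \qed

\subsection*{Proof of Lemma~\ref{lem:stat}}
The intercept $I_d-\Phi(I_d)$ is positive definite and has norm at most one. Since $B(I_d)\preceq\Phi(I_d)\prec I_d/2$, Lemma~\ref{lem:cone} gives $\rho(B)<1/2$ and $\rho(\Phi)<1/2$. The theorem of \cite{BFS} therefore applies. By Lemma~\ref{lem:cone} again,
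\[
\norm{H_{t+1}}\leq1+\mu_t\norm{H_t},\qquad\mu_t=\norm{A(I_d)}\abs{\epsilon_t}^2+\tfrac12 .
\]
The $\mu_t$ are i.i.d., with $L^4$ norm at most $3/4$. When we iterate the inequality backwards, the remainder tends to zero in probability. So $\norm{H_t}$ has $L^4$ norm at most $\sum_{k\geq0}(3/4)^k=4$, and $E\abs{y_t}^8<\infty$.

Taking expectations in \eqref{garch} gives $h=\iota$. Finally, $\Sigma\succ0$ because the conditional law of $y_t$ has a density. \qed

\subsection*{Proof of Lemma~\ref{lem:real}}

\emph{Step 1: a family of noise laws.} Let $\mathcal{K}$ be the linear span of the matrices $\svec(zz^T)\svec(zz^T)^T$, $z\in\mathbb{R}^d$. Specifying an element of $\mathcal{K}$ amounts to assigning a value to each monomial of degree four. For any random vector with finite fourth moments, $E[xx^T]\in\mathcal{K}$, where $x$ is the $\svec$ of its outer square. For the standard Gaussian density $\varphi$, this matrix equals $\iota\iota^T+2I$.

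The monomials of degree at most four are linearly independent on the unit ball. Hence there are bounded functions $g_\kappa$, supported on that ball and linear in $\kappa\in\mathcal{K}$, with two properties. The function $\varphi g_\kappa$ has vanishing moments of degree at most three, and its fourth moments are given by $\kappa$. For small $\kappa$, the function $\varphi(1+g_\kappa)$ is a positive density with mean zero, identity covariance and
\[
E[xx^T]=\iota\iota^T+2I+\kappa .
\]

\emph{Step 2: a family of models.} Use this noise and set
\[
A=s(\iota v^T+Y),\qquad B=\Phi-A,\qquad c=\iota-\Phi\iota .
\]
Let $(Y,\kappa)$ range over the compact convex set $D=\{\norm{Y}\leq r,\ \norm{\kappa}\leq r\}$. By Lemma~\ref{lem:cone}, we can fix $r>0$ so that $\iota v^T+Y$ is interior to $\C$ and $\abs{g_\kappa}\leq1/2$ on $D$. For small $s$, throughout $D$, the matrix $B$ is invertible and interior to $\C$, and Lemma~\ref{lem:stat} applies.

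The $L^4$ bound on $H_t$ bounds $\Sigma$ uniformly. So, uniformly on $D$,
\begin{equation}\label{Pseries}
P=\sum_{k\geq0}\Phi^kA\Sigma A^T(\Phi^k)^T=O(s^2).
\end{equation}
Let $\Psi(H,\kappa)$ denote $E[x_tx_t^T\mid H_t=H]$. This function is continuous and $O(\norm{H}^2)$, and $\Psi(I_d,\kappa)=\iota\iota^T+2I+\kappa$. By \eqref{Pseries}, $H_t\to I_d$ in $L^2$ as $s\to0$, and the $L^4$ bound gives uniform integrability. Since $M_0+\iota\iota^T=E\,\Psi(H_t,\kappa)$, we obtain
\begin{equation}\label{Rsmall}
R:=M_0-2I-\kappa=o(1)\qquad\text{as }s\to0,
\end{equation}
uniformly on $D$. Note that $R\in\mathcal{K}$.

For fixed $s$, the matrices $P$ and $R$ are continuous functions on $D$. To see this, take a convergent sequence in $D$. The stationary laws of $H_t$ are tight, and they are supported on $\{H\succeq I_d/2\}$. The update of $H_t$ is jointly continuous in the state, the noise and the parameters, and the noise laws converge. So every weak limit point is stationary for the limiting parameters, and by uniqueness it is their stationary law. The $L^4$ bound then gives convergence of $P$ and of $E\,\Psi(H_t,\kappa)$.

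\emph{Step 3: a fixed point.} For (b), consider the continuous map
\[
(Y,\kappa)\longmapsto\Bigl(-\frac{BP}{2s},\ -R\Bigr).
\]
By \eqref{Pseries} and \eqref{Rsmall}, it tends to zero uniformly as $s\to0$. For small $s$ it therefore maps $D$ into itself, and Brouwer's theorem gives a fixed point. At this point $M_0=2I$, and
\[
M_1=2A+BP=2s\,\iota v^T .
\]
For (a), keep $\kappa=0$ and apply the same argument to $Y\mapsto-(AR+BP)/(2s)$. At a fixed point,
\[
M_1=A(2I+R)+BP=2s\,\iota v^T .
\]
In both cases the fixed point tends to zero as $s\to0$, because the map does so uniformly. This proves the assertion about the noise density.

\emph{Step 4: invertibility of $A$.} At the fixed points, $A/s\to\iota v^T$ and $\Sigma\to2I$. So \eqref{Pseries} gives $P/s^2\to2\abs{v}^2W\succ0$. By \eqref{moments}, $A\Sigma=2s\,\iota v^T-\Phi P$, and therefore
\[
\det(A\Sigma)=\det(-\Phi P)\,\bigl(1-2s\,v^TP^{-1}\Phi^{-1}\iota\bigr).
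\]
The first factor is nonzero. In the second,
\[
2s\,v^TP^{-1}\Phi^{-1}\iota\sim\frac{v^TW^{-1}\Phi^{-1}\iota}{s\abs{v}^2},
\]
whose modulus tends to infinity by admissibility. So $A$ is invertible for small $s$. \qed

\subsection*{Proof of Lemma~\ref{lem:rot}}
We have $P\succeq A\Sigma A^T\succ0$ and $M_0\succ P$, so $Q\succ0$. For $O=I$ the formulas return $A$ and $B$. For $O$ near $I$, the matrices $A_O$ and $B_O$ are therefore invertible and satisfy the hypotheses of Lemma~\ref{lem:stat}.

For Gaussian noise and $\ell=\svec(\Lambda)$, we have $\ell^T\Sigma\ell=2E\tr(\Lambda H_t\Lambda H_t)$. When $h=\iota$, this gives $\Sigma=2I+\mathcal{R}(P)$, for a linear map $\mathcal{R}$ that depends only on $d$. Hence the covariance of $h_t$ in the new model solves the linear equation
\begin{equation}\label{lin}
X=\Phi_OX\Phi_O^T+A_O\bigl(2I+\mathcal{R}(X)\bigr)A_O^T .
\end{equation}
The operator $X\mapsto X-\Phi X\Phi^T$ is invertible. So \eqref{lin} has a unique solution when $s$ is small and $O$ is near $I$.

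We check that $P$ is this solution. Using $M_0=P+\Sigma$ and $A_OM_0+B_OP=M_1$,
\begin{align*}
\Phi_OP\Phi_O^T+A_O\Sigma A_O^T
&=A_OM_0A_O^T+A_OPB_O^T+B_OPA_O^T+B_OPB_O^T\\
&=M_1M_0^{-1}M_1^T+B_OQB_O^T .
\end{align*}
Since $B_OQB_O^T=BQB^T$, the last expression does not depend on $O$. It equals $P$ for $O=I$, and hence for all $O$. The new model thus has the same $P$, and consequently the same $\Sigma$ and $M_0$. Its first autocovariance is $A_OM_0+B_OP=M_1$. Finally,
\[
\Phi_O-\Phi=(B_O-B)(I-PM_0^{-1})=(B_O-B)QP^{-1},
\]
which is the stated formula. \qed

\subsection*{Proof of Lemma~\ref{lem:givenA}}
The two models have the same $G_0$ and $G_1$. By \eqref{Gs}, $BP=B'P'$ and
\[
P-P'=BPB^T-B'P'(B')^T .
\]
The first identity and its transpose give $BPB^T=BP'(B')^T$ and $B'P'(B')^T=BP(B')^T$. So $\Delta=P-P'$ satisfies
\[
\Delta=-B\Delta(B')^T .
\]
Iterating, and using $\rho(B)<1$ and $\rho(B')<1$, we get $\Delta=0$. Therefore $B=B'$ on $\im P$.

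Since $P=\Phi P\Phi^T+A\Sigma A^T$ and $\Sigma\succ0$, the space $\im P$ contains $\im A$ and is $\Phi$-invariant. It is then also invariant under $B=\Phi-A$. Hence $B^kA=(B')^kA$ for every $k\geq0$. \qed

\end{document}
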